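# A Short Proof of the Asymptotics of ML Variance Estimators in Linear Mixed-Effects Models with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum likelihood (ML) estimation in a correctly specified, possibly overfitted, linear mixed-effects model for unbalanced clustered data. Chang, Huang and Ing obtained expansions of the variance estimators that hold whether the number of clusters is fixed or divergent, and that let the numbers of fixed and random effects grow. We give a short, self-contained proof of their theorem under the same conditions. After the likelihood is written in penalized least squares form, the proof needs two comparisons of likelihood values, one likelihood equation and two elementary lemmas. It also sharpens the rates for the random-effects variances.

## 1. Introduction

Linear mixed-effects models are a standard tool for clustered and longitudinal data [10]. Their classical large-sample theory, developed by Hartley and Rao [6], Miller [12] and Jiang [8], lets the number of clusters $m$ diverge. Jiang et al. [9], Lyu and Welsh [11] and Gao et al. [5] let the cluster sizes diverge as well, for a parameter of fixed dimension in the interior of the parameter space.

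When $m$ is fixed, a positive random-effects variance cannot be estimated consistently. Chang et al. [3, Theorem 1] described the ML estimator in this case. For a positive variance, it is close to the mean square of the realized random effects, which leads to a chi-square confidence interval. For a zero variance, it vanishes at a rate set by the largest cluster. Their theorem also covers divergent $m$, arbitrary imbalance and growing dimensions. A limit of the first kind appears in Aravkin et al. [1] for grouped regression coefficients.

The proof in [3], which is the only one we know, rests on five auxiliary lemmas. These expand the inverse covariance matrix by induction over the random effects. They bound six families of bilinear forms, and then their projected versions, uniformly in the variance parameters. The rate for a zero variance is reached by a further recursion over the clusters.

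Our proof dispenses with the induction, the catalogue of bilinear forms and the recursion. The quadratic part of the likelihood is the minimum of a penalized sum of squares, so it can be bounded by substituting trial coefficients. One substitution gives the result for the error variance. A second handles a zero variance, and the likelihood equation handles a positive one. All interaction between the parameters is collected in a single number $\Delta$, which is shown to satisfy $\Delta^2\le o_p(1)(1+\Delta^2)$.

Several ingredients are well known. The penalized form is that of Henderson [7] and Bates and DebRoy [2]. Isolating one variance by a rank-one update is used by Faul and Tipping [4] and in [3]. We write the likelihood equation as the fixed-point equation of the EM algorithm of Laird and Ware [10]. Our first comparison is a quantitative variant of the one in [3, Lemma 5].

Section 2 gives the model and the conditions, Section 3 states the results, and Section 4 comments on their scope. The proofs are in three appendices.

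## 2. Linear Mixed-Effects Models

Cluster $i$ contains $n_i$ observations, which follow

$$
y_i=X_i\beta+Z_ib_i+\epsilon_i;\qquad i=1,\dots,m. \tag{2.1}
$$

The nonrandom matrices $X_i$ and $Z_i$ have columns $x_{i1},\dots,x_{ip}$ and $z_{i1},\dots,z_{iq}$. The vectors $b_i\sim N(0,\mathrm{diag}(\sigma_1^2,\dots,\sigma_q^2))$ and $\epsilon_i\sim N(0,v^2I)$ are all independent. Stacking the clusters gives $y$, $X$, $b$ and $\epsilon$. We write $Z=\mathrm{diag}(Z_1,\dots,Z_m)$, $N=\sum_in_i$, $n_{\min}=\min_in_i$, $n_{\max}=\max_in_i$ and $\theta_k=\sigma_k^2/v^2$.

A subscript $0$ marks a true value. The variance $v_0^2>0$, the set $\gamma_0=\{k:\theta_{k,0}>0\}$, its size $q_0\ge1$ and the values $\theta_{k,0}$ do not depend on $N$.

A candidate model $(\alpha,\gamma)$ keeps the fixed effects indexed by $\alpha$ and the random effects indexed by $\gamma$. It is *correct* if $\mathrm E(y)$ lies in the column space of the submatrix $X(\alpha)$ and $\gamma\supset\gamma_0$. Put

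$$
H_i(\theta)=I+\sum_{k\in\gamma}\theta_kz_{ik}z_{ik}',\qquad H(\theta)=\mathrm{diag}(H_1(\theta),\dots,H_m(\theta)).
$$

The ML estimator $(\hat\beta,\hat\theta,\hat v^2)$ is any global minimizer of

$$
N\log v^2+\log\det H(\theta)+v^{-2}(y-X(\alpha)\beta)'H^{-1}(\theta)(y-X(\alpha)\beta) \tag{2.2}
$$

over $\beta$, $\theta\in[0,\infty)^{|\gamma|}$ and $v^2>0$. Then $\hat\sigma_k^2=\hat\theta_k\hat v^2$.

The conditions are those of [3].

- **(A0)** There are $\tau\in[0,1/2)$ and $c_p,c_q>0$ with $p=c_p+o(n_{\min}^\tau)$ and $q=c_q+o(n_{\min}^\tau)$.
- **(A1)** For some $\xi\in(2\tau,1]$, $\|x_{ij}\|^2=d_{ij}n_i^\xi+o(n_i^\xi)$, and $x_{ij}'x_{ij^*}=o(n_i^{\xi-\tau})$ for $j\ne j^*$. The constants $d_{ij}$ are bounded away from $0$ and $\infty$.
- **(A2)** For some $\ell\in(2\tau,1]$, $\|z_{ik}\|^2=c_{ik}n_i^\ell+o(n_i^\ell)$, and $z_{ik}'z_{ik^*}=o(n_i^{\ell-\tau})$ for $k\ne k^*$. The constants $c_{ik}$ are bounded away from $0$ and $\infty$.
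- **(A3)** $x_{ij}'z_{ik}=o(n_i^{(\xi+\ell)/2-\tau})$.

We read these conditions as they are used in [3]: limits are taken as $n_{\min}\to\infty$, and the $o(\cdot)$ terms are uniform in the indices. Neither $m$ nor $n_{\max}/n_{\min}$ is restricted.

## 3. Asymptotic Properties

**Theorem 1** (Chang et al. [3])**.** *Let $(\alpha,\gamma)$ be a correct model, and let (A0)–(A3) hold. Then*

$$
\hat v^2=v_0^2+O_p\Big(\frac{p+mq}{N}\Big)+O_p(N^{-1/2}), \tag{3.1}
$$

$$
\hat\sigma_k^2=
\begin{cases}
\dfrac1m\displaystyle\sum_{i=1}^mb_{ik}^2+O_p\Big(\frac1m\sum_{i=1}^mn_i^{-\ell/2}\Big); & k\in\gamma_0,\\[2mm]
O_p(n_{\max}^{-\ell}); & k\in\gamma\setminus\gamma_0.
\end{cases} \tag{3.2}
$$

*If also $p+mq=o(N^{1/2})$, then $N^{1/2}(\hat v^2-v_0^2)\xrightarrow{d}N(0,2v_0^4)$.*

The proof gives somewhat more.

**Corollary 1.** *Under the assumptions of Theorem 1, the two remainders in (3.2) can be replaced, respectively, by*

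$$
O_p\Big(\frac1m\Big(\sum_{i=1}^mn_i^{-\ell}\Big)^{1/2}\Big)\qquad\text{and}\qquad O_p\Big(\Big(\sum_{i=1}^mn_i^{2\ell}\Big)^{-1/2}\Big).
$$

*Let $k\in\gamma_0$. If $m$ is fixed, then $m\hat\sigma_k^2/\sigma_{k,0}^2\xrightarrow{d}\chi_m^2$. If $m\to\infty$ at any rate, then $m^{1/2}(\hat\sigma_k^2-\sigma_{k,0}^2)\xrightarrow{d}N(0,2\sigma_{k,0}^4)$.*

The chi-square limit yields the confidence interval of [3, Theorem 2]. The normal limit is that of [3, Corollary 1], without the restriction $m=o(n_{\min}^\ell)$.

The next example shows that the likelihood equation for $\theta_k$ does not by itself determine the rate $n_{\max}^{-\ell}$. For this reason we replace the recursion on that equation in [3] by a comparison of likelihood values.

**Example 1.** Let $m=2$ and $n_1/n_2\to\infty$, and let the columns of each $[X_i,Z_i]$ be orthogonal. For $k\in\gamma\setminus\gamma_0$, put $a_i=\|z_{ik}\|^2$, $w_i=\theta_ka_i/(1+\theta_ka_i)$ and $g_i=a_i^{-1/2}z_{ik}'y_i\sim N(0,v_0^2)$. The derivative of (2.2) in $\log\theta_k$ is

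$$
\sum_{i=1}^2w_i\{1-(1-w_i)g_i^2/v^2\}.
$$

It is at most $3/2-g_2^2/(4v^2)$ at $\theta_k=1/a_2$, and it tends to $2$ as $\theta_k\to\infty$. The event $g_2^2>12v_0^2$ has a fixed positive probability. On it, for every $v^2\le2v_0^2$, the equation has a root larger than $1/a_2$, whereas $n_{\max}^{-\ell}=o(1/a_2)$.

## 4. Discussion

Conditions (A0)–(A3) enter the proof only through the three relations in (A.1) below. The only random quantity that must be controlled uniformly in a parameter is the scalar process in Lemma 2, and that lemma is trivial when $m$ is bounded.

We have treated the main theorem of [3], which concerns correct models. The separate results on misspecified models in [3, Theorems 3–5] are not reproved here. Like [3], we rely on a diagonal random-effects covariance matrix and on nearly orthogonal covariates.

## Appendix A. Auxiliary Lemmas

Replace $y$ by $(y-\mathrm Ey)/v_0$. Since the model is correct, this leaves $\hat\theta$ unchanged and divides $\hat v^2$ by $v_0^2$. Also delete the columns outside $(\alpha,\gamma)$, which can only decrease $p$ and $q$. We may thus assume that the full model is fitted, that $v_0=1$, and that $y=Zb+\epsilon$. Call $k$ *active* if $k\in\gamma_0$ and *redundant* otherwise. For redundant $k$ we have $b_{ik}=0$.

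Put $s=p+q$, $a_{ik}=\|z_{ik}\|^2$ and $a_*=\min_{i,k}a_{ik}$. Let $\rho$ be the largest absolute cosine between two distinct columns of $[X_i,Z_i]$, over all $i$. The conditions give $s=O(n_{\min}^\tau)$ and $\rho=o(n_{\min}^{-\tau})$. Hence

$$
a_{ik}\asymp n_i^\ell\ \text{ uniformly},\qquad s\rho\to0,\qquad s^2/a_*\to0. \tag{A.1}
$$

Since $\ell\le1$, it follows that $m/N\le1/n_{\min}=o(1/s)$. We assume throughout that $s\rho\le1/2$ and $a_*\ge1$, and we write $C$ for constants that do not depend on $N$, $i$ or $k$. Let $P$ and $P_X$ be the orthogonal projections onto the column spaces of $[X,Z]$ and $X$.

The penalized least squares identity is

$$
Q(\theta):=\min_\beta\,(y-X\beta)'H^{-1}(\theta)(y-X\beta)=\min_{\beta,u}\Big\{\|y-X\beta-Zu\|^2+\sum_{i,k}\frac{u_{ik}^2}{\theta_k}\Big\}, \tag{A.2}
$$

where $\theta_k=0$ forces $u_{ik}=0$ and contributes no penalty. To verify it, fix $\beta$ and put $r=y-X\beta-Zu$. The normal equations for $u$ are $u_{ik}=\theta_kz_{ik}'r_i$. They give $Hr=y-X\beta$ and the minimum value $r'Hr$.

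Thus $(\hat\theta,\hat v^2)$ minimizes $N\log v^2+\log\det H(\theta)+Q(\theta)/v^2$. A minimizer exists almost surely once $p+mq<N$, because $Q\ge\|(I-P)y\|^2>0$ and $\det H(\theta)\to\infty$ as $\|\theta\|\to\infty$. Let $(\hat\beta,\hat b)$ attain (A.2) at $\hat\theta$, with residual $\hat r$. Then

$$
\hat b_{ik}=\hat\theta_kz_{ik}'\hat r_i,\qquad X'\hat r=0,\qquad N\hat v^2=Q(\hat\theta)=y'\hat r. \tag{A.3}
$$

Let $H_{i,-k}$ be $H_i$ with $\theta_k$ set to zero, and define

$$
w_{ik}(\theta)=\frac{\theta_ka_{ik}}{1+\theta_ka_{ik}},\qquad \nu_{ik}(\theta)=\frac{z_{ik}'H_{i,-k}^{-1}z_{ik}}{a_{ik}}.
$$

The rank-one update formulas read

$$
\det H_i=(1+\theta_ka_{ik}\nu_{ik})\det H_{i,-k},\qquad z_{ik}'H_i^{-1}z_{ik}=\frac{a_{ik}\nu_{ik}}{1+\theta_ka_{ik}\nu_{ik}}. \tag{A.4}
$$

The first lemma is deterministic and expresses near orthogonality.

**Lemma 1.** *Suppose that $s\rho\le1/2$.*

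*(i) If $f=X_i\beta+Z_iu$ with $\beta\in\mathbb R^p$ and $u\in\mathbb R^q$, then*

$$
\sum_ka_{ik}u_k^2\le2\|f\|^2,\qquad \|Z_iu\|^2\le2\sum_ka_{ik}u_k^2,\qquad (z_{ik}'f-a_{ik}u_k)^2\le\rho\,a_{ik}\|f\|^2.
$$

*(ii) For all $\theta,\theta^*\in[0,\infty)^q$, we have $1/2\le\nu_{ik}(\theta)\le1$ and*

$$
|\nu_{ik}(\theta)-\nu_{ik}(\theta^*)|\le2\rho\max_j|w_{ij}(\theta)-w_{ij}(\theta^*)|.
$$

The second lemma concerns a single scalar parameter.

**Lemma 2.** *For $i=1,\dots,m$, let $a_i>0$ and let $g_i\sim N(0,\nu_i)$ be independent, with $\nu_i\le1$. For $t\ge0$ put*

$$
w_i=\frac{ta_i}{1+ta_i},\qquad K(t)=\sum_i\{\log(1+ta_i)-w_i\}.
$$

*The $i$-th summand of $K(t)$ is at least $w_i^2/2$. Moreover, there is a random variable $M\ge0$, with mean bounded by an absolute constant, such that*

$$
\sum_iw_i^j(g_i^2-\nu_i)\le M+K(t)/4\qquad\text{for all }t\ge0\text{ and }j=1,2.
$$

## Appendix B. Theoretical Proofs

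### B.1. Proof of Theorem 1

**Step 1: the error variance.** We compare $\hat\theta$ with $\hat\theta+\theta_0$. Put

$$
h_{ik}=\frac{a_{ik}}{1+\hat\theta_ka_{ik}},\qquad B=\sum_i\sum_{k\in\gamma_0}h_{ik}b_{ik}^2.
$$

The vector $\epsilon-\hat r=X\hat\beta+Z(\hat b-b)$ lies in the range of $P$. This and Lemma 1(i) give

$$
\|\hat r\|^2-\|\epsilon\|^2\ge-2\|P\epsilon\|^2+\tfrac12\|\epsilon-\hat r\|^2\ge-2\|P\epsilon\|^2+\tfrac14\sum_{i,k}a_{ik}(\hat b_{ik}-b_{ik})^2.
$$

Minimizing a scalar quadratic shows that $a_{ik}(\hat b_{ik}-b_{ik})^2+\hat b_{ik}^2/\hat\theta_k\ge h_{ik}b_{ik}^2$. Adding the penalty in (A.2), we obtain

$$
Q(\hat\theta)-\|\epsilon\|^2\ge B/4-2\|P\epsilon\|^2. \tag{B.1}
$$

For an upper bound, the trial value $(\beta,u)=(0,b)$ in (A.2) gives $Q(\hat\theta+\theta_0)\le\|\epsilon\|^2+O_p(m)$. Move from $\hat\theta$ to $\hat\theta+\theta_0$ one active coordinate at a time. By (A.4) and $\nu_{ik}\le1$, the move in coordinate $k$ raises $\log\det H_i$ by at most

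$$
\log(1+\theta_{k,0}h_{ik})\le\log(1+\theta_{k,0}/b_{ik}^2)+\log(1+h_{ik}b_{ik}^2).
$$

The first term on the right has a fixed finite mean, and the second is at most $(h_{ik}b_{ik}^2)^{1/2}$. So $\log\det H$ rises by at most $O_p(m)+(mq_0B)^{1/2}$. Also $\hat v^2\le\|y\|^2/N=O_p(1)$, since $\mathrm E\|y\|^2=O(N)$. The optimality of $\hat\theta$ at $v^2=\hat v^2$ now yields

$$
Q(\hat\theta)-\|\epsilon\|^2\le O_p(m)+O_p(m^{1/2})B^{1/2}. \tag{B.2}
$$

Since $\mathrm E\|P\epsilon\|^2\le p+mq$, (B.1) and (B.2) imply

$$
B=O_p(p+mq),\qquad N\hat v^2=\|\epsilon\|^2+O_p(p+mq).
$$

As $\|\epsilon\|^2\sim\chi_N^2$, this proves (3.1) and the normal limit of $\hat v^2$.

For active $k$, we also get $\sum_ib_{ik}^2/(\hat\theta_k+1/a_*)\le B=O_p(ms)$. Hence $(\hat\theta_k+1/a_*)^{-1}=O_p(s)$. Since $s/a_*\to0$,

$$
1/\hat\theta_k=O_p(s);\qquad k\in\gamma_0. \tag{B.3}
$$

From now on we work on the event that $\hat v\ge1/2$ and $\hat\theta_k>0$ for all active $k$. Its probability tends to one.

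**Step 2: interaction between the parameters.** A hat marks a quantity evaluated at the ML estimator, and a tilde marks its value at the true parameter. Thus

$$
\tilde r=H^{-1}(\theta_0)y=y-Z\tilde b,\qquad \tilde b_{ik}=\theta_{k,0}z_{ik}'\tilde r_i=\mathrm E(b_{ik}\mid y_i).
$$

Let $\hat g_{ik}=a_{ik}^{-1/2}z_{ik}'(\hat r_i+z_{ik}\hat b_{ik})$, and define $\tilde g_{ik}$ likewise. By (A.3), $a_{ik}^{1/2}\hat b_{ik}=\hat w_{ik}\hat g_{ik}$, and similarly $a_{ik}^{1/2}\tilde b_{ik}=\tilde w_{ik}\tilde g_{ik}$. Set

$$
T_k^2=\sum_i(\hat w_{ik}-\tilde w_{ik})^2(1+\tilde g_{ik}^2),
$$

$$
\Delta^2=m(\hat v^2-1)^2+\max_k\sum_i\big\{(\hat g_{ik}-\tilde g_{ik})^2+(\hat\nu_{ik}-\tilde\nu_{ik})^2\big\}.
$$

Here $T_k$ measures the error in $\hat\theta_k$, and $\Delta$ measures how much any one coordinate is disturbed by estimating the other parameters. In this step we bound $\Delta$ in terms of the $T_k$. In Steps 3 and 4 we bound each $T_k$ in terms of $\Delta$.

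Put $u=\hat b-\tilde b$. Since $a_{ik}^{1/2}u_{ik}=\hat w_{ik}(\hat g_{ik}-\tilde g_{ik})+(\hat w_{ik}-\tilde w_{ik})\tilde g_{ik}$,

$$
\sum_ia_{ik}u_{ik}^2\le2\Delta^2+2T_k^2. \tag{B.4}
$$

Let $f=\tilde r-\hat r=X\hat\beta+Zu$. Then $P_Xf=P_X\tilde r$ by (A.3), and $(I-P_X)f=(I-P_X)Zu$. Since $\mathrm{var}(\tilde r)\preceq I$, Lemma 1(i) and (B.4) give

$$
\|f\|^2\le\|P_X\tilde r\|^2+\|Zu\|^2\le O_p(s)+4s\Delta^2+4\sum_kT_k^2.
$$

Next, $N\hat v^2=y'\tilde r-y'f$, where $y'\tilde r\sim\chi_N^2$ and $\|y\|=O_p(N^{1/2})$. Also $\tilde g_{ik}-\hat g_{ik}=a_{ik}^{-1/2}(z_{ik}'f_i-a_{ik}u_{ik})$. These two identities and Lemma 1 bound the three parts of $\Delta^2$:

$$
\Delta^2\le O_p(m/N)(1+\|f\|^2)+\rho\|f\|^2+4\rho^2\sum_kT_k^2.
$$

Both $m/N$ and $\rho$ are $o(1/s)$, so

$$
\Delta^2\le o_p(1)\Big(1+\Delta^2+\frac1s\sum_kT_k^2\Big). \tag{B.5}
$$

**Step 3: a redundant coordinate.** Fix a redundant $k$ and drop it from double subscripts. The variables $\tilde g_i=a_i^{-1/2}z_i'\tilde r_i$ are independent $N(0,\tilde\nu_i)$. Apply Lemma 2 to them, and write $K_k=K(\hat\theta_k)$. Since $\tilde w_i=0$, the case $j=2$ gives

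$$
T_k^2=\sum_i\hat w_i^2(1+\tilde\nu_i)+\sum_i\hat w_i^2(\tilde g_i^2-\tilde\nu_i)\le M+5K_k. \tag{B.6}
$$

Now replace $\hat\theta_k$ by $0$ and keep the other variance parameters. In (A.2), use the trial value obtained from $(\hat\beta,\hat b)$ by setting the $k$-th random effect of every cluster to zero. By (A.3), $Q$ rises by at most

$$
\sum_i\big(\|\hat r_i+z_i\hat b_i\|^2-\|\hat r_i\|^2-\hat b_iz_i'\hat r_i\big)=\sum_ia_i^{1/2}\hat b_i\hat g_i=\sum_i\hat w_i\hat g_i^2.
$$

By (A.4), the concavity of the logarithm and $1/2\le\hat\nu_i\le1$, the term $\log\det H$ falls by

$$
\sum_i\log(1+\hat\theta_ka_i\hat\nu_i)\ge\sum_i\hat\nu_i\log(1+\hat\theta_ka_i)\ge\sum_i\hat\nu_i\hat w_i+K_k/2.
$$

The criterion cannot decrease. With $e_i=\hat g_i/\hat v-\tilde g_i$, we therefore have

$$
K_k/2\le\sum_i\hat w_i\{(\tilde g_i+e_i)^2-\hat\nu_i\}\le M+K_k/4+T_k\Delta+2T_k\|e\|+\|e\|^2.
$$

The last inequality uses Lemma 2 with $j=1$ and the Cauchy–Schwarz inequality. Substituting the resulting bound on $K_k$ into (B.6) gives a quadratic inequality for $T_k$, from which

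$$
T_k^2+K_k\le C(M+\Delta^2+\|e\|^2).
$$

Finally, $e_i=(\hat g_i-\tilde g_i)/\hat v+(1/\hat v-1)\tilde g_i$ and $\hat v\ge1/2$, so $\|e\|^2\le8\Delta^2(1+m^{-1}\sum_i\tilde g_i^2)$. With $L_k=C(1+M+m^{-1}\sum_i\tilde g_i^2)$, we conclude that for every redundant $k$,

$$
T_k^2+K_k\le L_k(1+\Delta^2),\qquad \mathrm E(L_k)\le C. \tag{B.7}
$$

**Step 4: an active coordinate.** Fix an active $k$ and again drop it from double subscripts. By (A.4),

$$
\omega_i(\theta):=\theta_k-\theta_k^2z_i'H_i^{-1}z_i=\frac1{a_i}\cdot\frac{w_i}{1-w_i+w_i\nu_i}.
$$

For $(w_i,\nu_i)\in[0,1]\times[1/2,1]$, the last fraction is at most $2$ and its partial derivatives are at most $4$ in absolute value. At the true parameter, $\tilde\omega_i=\mathrm{var}(b_i\mid y_i)$.

Since $\hat\theta_k>0$, the likelihood equation $\sum_iz_i'H_i^{-1}(\hat\theta)z_i=\hat v^{-2}\sum_i(z_i'\hat r_i)^2$ holds. Multiplied by $\hat v^2\hat\theta_k^2$, it becomes $m\hat\sigma_k^2=\sum_i(\hat b_i^2+\hat v^2\hat\omega_i)$. Hence

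$$
m\hat\sigma_k^2-\sum_ib_i^2=\sum_i(\tilde b_i^2+\tilde\omega_i-b_i^2)+\sum_i(\hat v^2\hat\omega_i-\tilde\omega_i)+2\sum_i\tilde b_iu_i+\sum_iu_i^2.
$$

Put $A^2=\sum_i1/a_i\le m/a_*$ and $S=1+\Delta+T_k$. We bound the four sums in turn.

- The first has independent centered terms $\mathrm E(b_i^2\mid y_i)-b_i^2$. Their variances are $4\tilde\omega_i\mathrm E(\tilde b_i^2)+2\tilde\omega_i^2\le C/a_i$, so the sum is $O_p(A)$.
- The second is at most $\sum_ia_i^{-1}(2|\hat v^2-1|+4|\hat w_i-\tilde w_i|+4|\hat\nu_i-\tilde\nu_i|)\le6AS$ in absolute value.
- The third is $O_p(A)S$, by the Cauchy–Schwarz inequality, (B.4) and $\mathrm E\sum_i\tilde b_i^2/a_i\le\theta_{k,0}A^2$.
- The fourth is at most $2S^2/\min_ia_i$, by (B.4).

Thus

$$
\Big|m\hat\sigma_k^2-\sum_ib_i^2\Big|\le O_p(A)S+\frac{2S^2}{\min_ia_i}. \tag{B.8}
$$

We have $m^{-1}\sum_ib_i^2=\theta_{k,0}+O_p(m^{-1/2})$ and $|\hat v^2-1|\le m^{-1/2}\Delta$. So (B.8) gives $|\hat\theta_k-\theta_{k,0}|\le O_p(1)(m^{-1/2}S+m^{-1}S^2)$. By (B.3) and the inequality $\min(1,x+x^2)\le2x$ for $x\ge0$,

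$$
\lambda:=\Big|\frac1{\hat\theta_k}-\frac1{\theta_{k,0}}\Big|\le O_p(s)\min\{1,|\hat\theta_k-\theta_{k,0}|\}\le O_p(sm^{-1/2})S.
$$

Now $|\hat w_i-\tilde w_i|=\hat w_i\tilde w_i\lambda/a_i\le\lambda/a_i$ and $\mathrm E(1+\tilde g_i^2)\le Ca_i$. Therefore

$$
T_k\le\lambda\,O_p(A)\le O_p(sa_*^{-1/2})S=o_p(1)(1+\Delta+T_k),
$$

and so

$$
T_k\le o_p(1)(1+\Delta). \tag{B.9}
$$

**Step 5: conclusion.** Markov's inequality gives $s^{-1}\sum_{k\notin\gamma_0}L_k=O_p(1)$, and the number of active coordinates is fixed. Inserting (B.7) and (B.9) into (B.5) therefore gives $\Delta^2\le o_p(1)(1+\Delta^2)$. Hence $\Delta=o_p(1)$.

For active $k$, (B.9) now gives $S=O_p(1)$. Since $1/\min_ia_{ik}\le A$, (B.8) becomes

$$
\hat\sigma_k^2=\frac1m\sum_ib_{ik}^2+O_p(A/m). \tag{B.10}
$$

As $A\le\sum_ia_{ik}^{-1/2}\le C\sum_in_i^{-\ell/2}$, this proves the first line of (3.2).

For redundant $k$, (B.7) gives $K_k=O_p(1)$. The summands of $K_k$ are nonnegative, so

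$$
\log\big(1+\hat\theta_k\max_ia_{ik}\big)\le1+K_k=O_p(1). \tag{B.11}
$$

Thus $\hat\sigma_k^2=\hat v^2\hat\theta_k=O_p(n_{\max}^{-\ell})$, which is the second line of (3.2). $\square$

### B.2. Proof of Corollary 1

The first rate is (B.10). For redundant $k$, Lemma 2 and (B.11) give

$$
\hat\theta_k^2\sum_ia_{ik}^2\le\big(1+\hat\theta_k\max_ia_{ik}\big)^2\sum_i\hat w_{ik}^2\le2\big(1+\hat\theta_k\max_ia_{ik}\big)^2K_k=O_p(1),
$$

which is the second rate. Both limit laws follow from (B.10), because $A/m=o(m^{-1/2})$ and $\sum_ib_{ik}^2/\sigma_{k,0}^2\sim\chi_m^2$. $\square$

## Appendix C. Proofs of Auxiliary Lemmas

### C.1. Proof of Lemma 1

(i) Write $f=\sum_{l=1}^s\phi_l$, where $\phi_l$ is the $l$-th column of $[X_i,Z_i]$ times its coefficient. Then

$$
\Big|\|f\|^2-\sum_l\|\phi_l\|^2\Big|\le\rho\Big(\sum_l\|\phi_l\|\Big)^2\le s\rho\sum_l\|\phi_l\|^2\le\frac12\sum_l\|\phi_l\|^2.
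$$

This gives the first inequality, and with $\beta=0$ the second. For the third,

$$
(z_{ik}'f-a_{ik}u_k)^2\le\rho^2a_{ik}\Big(\sum_l\|\phi_l\|\Big)^2\le2s\rho^2a_{ik}\|f\|^2\le\rho\,a_{ik}\|f\|^2.
$$

(ii) The calculation behind (A.2) shows that

$$
a_{ik}\nu_{ik}=\min_u\Big\{\Big\|z_{ik}-\sum_{j\ne k}u_jz_{ij}\Big\|^2+\sum_{j\ne k}\frac{u_j^2}{\theta_j}\Big\}.
$$

This is at most $a_{ik}$, by taking $u=0$, and at least $a_{ik}/2$, by (i).

Let $U$ have columns $a_{ij}^{-1/2}z_{ij}$, $j\ne k$. Put $G=U'U-I$, $c=a_{ik}^{-1/2}U'z_{ik}$ and $W=\mathrm{diag}(w_{ij}(\theta):j\ne k)$, and define $W^*$ from $\theta^*$ in the same way. Then $\|G\|\le s\rho\le1/2$ in operator norm, and $\|c\|^2\le s\rho^2\le\rho/2$.

For positive $\theta_j$, Woodbury's identity gives $H_{i,-k}^{-1}=I-U(W^{-1}+G)^{-1}U'$. Hence

$$
\nu_{ik}(\theta)=1-c'W(I+GW)^{-1}c=1-c'(I+WG)^{-1}Wc,
$$

and by continuity this holds for all $\theta$. Consequently

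$$
\nu_{ik}(\theta^*)-\nu_{ik}(\theta)=c'(I+W^*G)^{-1}(W-W^*)(I+GW)^{-1}c.
$$

Each inverse has norm at most $2$, which proves the claim. $\square$

### C.2. Proof of Lemma 2

The $i$-th summand of $K$ is $-\log(1-w_i)-w_i\ge w_i^2/2$. Let a dot denote differentiation in $\log t$. Then

$$
\dot w_i=w_i(1-w_i),\qquad \dot K=V:=\sum_iw_i^2,\qquad \dot V=2\sum_iw_i^2(1-w_i).
$$

Put $Y_j=\sum_iw_i^j(g_i^2-\nu_i)$. Since $Y_j-K/4$ vanishes at $t=0$, the required inequality holds with

$$
M=\sum_{j=1}^2\int_0^\infty(\dot Y_j-V/4)_+\,\frac{dt}{t}.
$$

It remains to bound $\mathrm E(M)$. The variables $g_i^2-\nu_i$ are independent and centered, with bounded fourth moments. Their coefficients in $\dot Y_j$ lie in $[0,2w_i(1-w_i)]$. Therefore

$$
\mathrm E(\dot Y_j^4)\le C\Big\{\sum_iw_i^2(1-w_i)^2\Big\}^2\le CV\min(V,\dot V).
$$

If $V\le1/4$, then every $w_i\le1/2$, so $\dot V\ge V$ and $\mathrm E|\dot Y_j|\le CV^{1/2}\le C\dot V/V^{1/2}$. If $V>1/4$, the inequality $(x-c)_+\le x^4/c^3$ for $c>0$ gives $\mathrm E(\dot Y_j-V/4)_+\le C\dot V/V^2$. Since $V$ increases with $t$, a change of variable yields

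$$
\mathrm E(M)\le C\int_0^{1/4}V^{-1/2}\,dV+C\int_{1/4}^\infty V^{-2}\,dV,
$$

which is a finite absolute constant. $\square$
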